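# A Short Proof of Convergence and Adaptive Error Bounds for a Frozen Newton-Type Iteration in Tikhonov Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** George (2013) analyzed a regularized Gauss-Newton iteration with frozen derivative for a nonlinear ill-posed equation $F(x)=y$ in Hilbert spaces. His hypotheses are a range invariance condition on $F'$, a sufficiently accurate initial guess, and sufficiently small noise. He obtained linear convergence and, under a general source condition and for a suitable parameter grid, an error bound for the balancing principle. We prove both results, with the same constants, from one inequality that bounds the distance between an iterate and any point of a ball around the initial guess. The error bounds follow by taking this point to be the exact solution, and they do not use the limit of the iteration. The original bounds tacitly require a source element of norm at most one. We show by example that this cannot be omitted, and we give the bounds for source elements of arbitrary norm.

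## 1. Introduction

Let $X$ and $Y$ be Hilbert spaces and let $F:D(F)\subseteq X\to Y$ be a nonlinear operator. We wish to recover a solution $\hat x$ of

$$F(x)=y \tag{1}$$

from data $y^\delta$ satisfying

$$\|y-y^\delta\|\le\delta. \tag{2}$$

When $\hat x$ does not depend continuously on $y$, the problem has to be regularized.

Bakushinskii [2] introduced the iteratively regularized Gauss-Newton method

$$u_{m+1}=u_m-(A_m^*A_m+\beta_mI)^{-1}\big[A_m^*(F(u_m)-y^\delta)+\beta_m(u_m-x_0)\big], \tag{3}$$

where $u_0=x_0$ is an initial guess, $A_m=F'(u_m)$, and $\beta_m\to0$. Blaschke et al. [3] obtained convergence rates for it. Mahale and Nair [4] and Jin [5] studied variants that use only the derivative $A_0=F'(x_0)$. Kaltenbacher [6] kept the regularization parameter fixed and updated the derivative.

Fixing both the derivative and the parameter $\alpha>0$ gives the method

$$
\begin{gathered}
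u_0=x_0,\qquad u_{m+1}=G(u_m),\\
G(x):=x_0-(A_0^*A_0+\alpha I)^{-1}A_0^*\big[F(x)-y^\delta-A_0(x-x_0)\big].
\end{gathered}
\tag{4}
$$

George studied (4) in [7] by means of a majorizing sequence, and again in [1] by separating the even and odd iterates. Argyros and George [8] then weakened the Lipschitz-type hypothesis of [1] to a center-type condition.

The paper [1] designates two main results. Its Theorem 5 gives the convergence of (4). Its Theorem 10 bounds the error when $\alpha$ is chosen by the balancing principle of Pereverzev and Schock [9]. The argument uses four integral expansions of $F$, an induction over two interlaced sequences, several geometric sums, and a separate error equation for the limit. For the proof of Theorem 10 the reader is referred to [7].

We prove both results in full, as Theorems 5 and 9 below. Under the hypotheses of Section 2, one application of the mean value inequality leads to

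$$\|u_m-w\|\le\frac{q^m\gamma_\rho+\|G(w)-w\|}{1-q} \tag{5}$$

for every $w$ in a ball around $x_0$, where $q<1$ and $\gamma_\rho$ are the constants of [1]. Taking for $w$ another iterate gives convergence, taking the limit gives the rate, and taking $\hat x$ gives the error bound. The last choice is effective because $G(\hat x)-\hat x$ is exactly the error of *linear* Tikhonov regularization with the operator $A_0$.

The tools are classical. Viewing the modified Newton method as a fixed point iteration goes back to Kantorovich; see [10]. Inequality (5) is an instance of the "fundamental contraction inequality" with which Palais [11] proved Banach's theorem. The balancing argument originates with Lepskii [12] and Pereverzev and Schock [9], and oracle formulations like Theorem 9(a) are known from Mathé [13] and Bauer et al. [14]. Our contribution is to reduce the whole analysis of (4) to (5). We know of no shorter proof. Our detailed comparison is with [1]; what we say about [7, 8] rests on their abstracts and on the account of [7] in [1].

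Section 2 proves (5) and the convergence theorem. Section 3 derives the error bounds and treats the choice of $\alpha$. Section 4 describes the algorithm, Section 5 gives the example on the source element, and Section 6 concludes.

## 2. Convergence of the Method (4)

Fix $r>0$ and put

$$B:=\{x\in X:\|x-x_0\|<r\},\qquad R_\alpha:=A_0^*A_0+\alpha I,\qquad K:=R_\alpha^{-1}A_0^*.$$

The spectral theorem gives the standard relations

$$\|K\|\le\frac1{\sqrt\alpha},\qquad \|KA_0\|\le1,\qquad I-KA_0=\alpha R_\alpha^{-1}. \tag{6}$$

*Remark 1.* The two sequences defined in [1, (19), (20)] are $x_n^\delta=u_{2n}$ and $y_n^\delta=u_{2n+1}$.

**Assumption 2.** The ball $B$ lies in $D(F)$, and $F$ is Fréchet differentiable on $B$. There is $k_0>0$ such that, for all $x\in B$ and $h\in X$, some $\Phi(x,h)\in X$ satisfies

$$(F'(x)-A_0)h=A_0\Phi(x,h),\qquad \|\Phi(x,h)\|\le k_0\|x-x_0\|\,\|h\|. \tag{7}$$

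For positive numbers $\rho,\delta_0,\alpha_0$, let

$$\gamma_\rho:=\frac{\delta_0}{\sqrt{\alpha_0}}+\frac{k_0}{2}\rho^2+\rho,\qquad q:=k_0r.$$

We require

$$\|x_0-\hat x\|\le\rho,\qquad \frac{\delta}{\sqrt\alpha}\le\frac{\delta_0}{\sqrt{\alpha_0}},\qquad \gamma_\rho<(1-q)r. \tag{8}$$

In particular $q<1$, and $\hat x\in B$ because $\rho<\gamma_\rho<r$.

*Remark 3.* These conditions hold in the setting of [1]. Condition (7) is the case $u=x_0$ of [1, Assumption 2], so it is of center type, as in [8]. The inclusion $B\subseteq D(F)$ is implicit in [1], where $F'$ is integrated along segments in $B$. The second condition in (8) holds when $\delta\le\delta_0$ and $\alpha\ge\alpha_0$. The third says that $r$ lies strictly between the roots of $k_0r^2-r+\gamma_\rho$, which is the interval prescribed in [1, Theorem 4].

We use the mean value inequality in the following form [15, (8.5.1)]: if $f:[0,1]\to X$ is differentiable and $\|f'(t)\|\le g(t)$ with $g$ continuous, then $\|f(1)-f(0)\|\le\int_0^1g(t)\,dt$.

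**Theorem 4.** *Let Assumption 2 and (8) hold. Then $G$ is Lipschitz on $B$ with constant $q$, and it maps $B$ into the closed ball with center $x_0$ and radius $\gamma_\rho+qr/2<r$. Moreover, (5) holds for all $w\in B$ and $m\ge0$.*

*Proof.* By (7), $G'(x)h=-K(F'(x)-A_0)h=-KA_0\Phi(x,h)$. Hence $\|G'(x)\|\le k_0\|x-x_0\|$ on $B$, by (6). This bound is convex in $x$, so the mean value inequality on the segment from $w$ to $x$ gives

$$\|G(x)-G(w)\|\le\frac{k_0}{2}\big(\|x-x_0\|+\|w-x_0\|\big)\|x-w\|\le q\|x-w\| \tag{9}$$

for $x,w\in B$. Since $F(\hat x)=y$, the definition of $G$ gives

$$G(\hat x)=x_0+KA_0(\hat x-x_0)+K(y^\delta-y). \tag{10}$$

By (9), (10) and (6),

$$\|G(x_0)-x_0\|\le\|G(x_0)-G(\hat x)\|+\|G(\hat x)-x_0\|\le\frac{k_0}{2}\rho^2+\rho+\frac{\delta}{\sqrt\alpha}\le\gamma_\rho.$$

Taking $w=x_0$ in (9), we get $\|G(x)-x_0\|\le qr/2+\gamma_\rho<r$ for $x\in B$. Thus every $u_m$ lies in $B$, and $\|u_m-u_{m+1}\|\le q^m\|u_0-u_1\|\le q^m\gamma_\rho$. Finally, for $w\in B$,

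$$
\begin{aligned}
\|u_m-w\|&\le\|u_m-u_{m+1}\|+\|G(u_m)-G(w)\|+\|G(w)-w\|\\
&\le q^m\gamma_\rho+q\|u_m-w\|+\|G(w)-w\|,
\end{aligned}
$$

which is (5). $\square$

The next theorem contains [1, Theorem 5], which is the case $m=2n$.

**Theorem 5.** *Let Assumption 2 and (8) hold. Then $(u_m)$ is a Cauchy sequence in $B$. Its limit $x_\alpha^\delta$ lies in $B$ and satisfies*

$$A_0^*\big(F(x_\alpha^\delta)-y^\delta\big)+\alpha(x_\alpha^\delta-x_0)=0,\qquad \|u_m-x_\alpha^\delta\|\le\frac{q^m\gamma_\rho}{1-q}. \tag{11}$$

*Proof.* With $w=u_p$, (5) gives $\|u_m-u_p\|\le(q^m+q^p)\gamma_\rho/(1-q)$, so $(u_m)$ is Cauchy. By Theorem 4 its limit lies in $B$, and $G(x_\alpha^\delta)=x_\alpha^\delta$ by continuity. Applying $R_\alpha$ to this identity gives the equation in (11). The estimate is (5) with $w=x_\alpha^\delta$. $\square$

## 3. Error Analysis

Let

$$b(\alpha):=\|\alpha R_\alpha^{-1}(x_0-\hat x)\|,\qquad \widetilde C:=\frac{1+\gamma_\rho}{1-q}.$$

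For $\lambda\ge0$, the quantity $\alpha/(\lambda+\alpha)$ is nondecreasing in $\alpha$, while $1/(\lambda+\alpha)$ is decreasing. The spectral theorem therefore gives

$$b(\alpha)\le b(\alpha')\le\frac{\alpha'}{\alpha}\,b(\alpha)\qquad(0<\alpha\le\alpha'). \tag{12}$$

The source condition of [1] is the following.

**Assumption 6.** For some $a>0$ with $a\ge\|A_0\|^2$, there is a continuous, strictly increasing function $\varphi:[0,a]\to[0,\infty)$ such that

(i) $\varphi(0)=0$;

(ii) $\alpha\varphi(\lambda)/(\lambda+\alpha)\le\varphi(\alpha)$ for all $\alpha,\lambda\in(0,a]$;

(iii) $x_0-\hat x=\varphi(A_0^*A_0)v$ for some $v\in X$.

We use it only through its immediate consequence

$$b(\alpha)\le\|v\|\,\varphi(\alpha)\qquad(0<\alpha\le a). \tag{13}$$

In [1, (44)] the factor $\|v\|$ is absent, so the normalization $\|v\|\le1$ is in force there without being stated. Section 5 shows that it is needed. We keep track of $\|v\|$ instead.

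### 3.1. Error Bounds under Source Conditions

**Theorem 7.** *Let Assumption 2 and (8) hold. Then, for all $m\ge0$,*

$$\|u_m-\hat x\|\le\frac{1}{1-q}\Big(q^m\gamma_\rho+\frac{\delta}{\sqrt\alpha}+b(\alpha)\Big). \tag{14}$$

*In particular, if $q^m\le\delta/\sqrt\alpha$, then*

$$\|u_m-\hat x\|\le\widetilde C\Big(\frac{\delta}{\sqrt\alpha}+b(\alpha)\Big). \tag{15}$$

*Proof.* By (10) and (6), $G(\hat x)-\hat x=\alpha R_\alpha^{-1}(x_0-\hat x)+K(y^\delta-y)$, which has norm at most $b(\alpha)+\delta/\sqrt\alpha$. Take $w=\hat x$ in (5). $\square$

Under Assumption 6 with $\|v\|\le1$ and $\alpha\le a$, (13) allows us to replace $b(\alpha)$ by $\varphi(\alpha)$. Then $m=2n$ gives [1, Theorem 8], and letting $m\to\infty$ in (14) gives [1, Theorem 7].

### 3.2. A Priori Choice of the Parameter

Put $\psi(t):=t\sqrt{\varphi^{-1}(t)}$ for $0\le t\le\varphi(a)$. The function $\alpha\mapsto\sqrt\alpha\,\varphi(\alpha)=\psi(\varphi(\alpha))$ is continuous, strictly increasing, and zero at $0$. So for $0<\delta\le\sqrt a\,\varphi(a)$ it takes the value $\delta$ at exactly one point $\alpha_\delta$, and

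$$\frac{\delta}{\sqrt{\alpha_\delta}}=\varphi(\alpha_\delta)=\psi^{-1}(\delta). \tag{16}$$

Substituting (13) and (16) into (15) gives [1, Theorem 9] in the following form.

**Corollary 8.** *Let Assumptions 2 and 6 hold, let $0<\delta\le\sqrt a\,\varphi(a)$, and let (8) hold with $\alpha=\alpha_\delta$. For this parameter, $\|u_m-\hat x\|\le\widetilde C(1+\|v\|)\,\psi^{-1}(\delta)$ whenever $q^m\le\psi^{-1}(\delta)$.*

### 3.3. Adaptive Choice of the Parameter

Let $0<\delta\le\delta_0$, $\mu>1$ and $N\ge1$. For $i=0,\dots,N$, put

$$\alpha_i:=\mu^i\alpha_0,\qquad s_i:=\frac{\delta}{\sqrt{\alpha_i}},\qquad b_i:=b(\alpha_i),\qquad n_i:=\min\{n\ge0:q^{2n}\le s_i\}.$$

Let $z_i$ be the iterate $u_{2n_i}$ computed with $\alpha=\alpha_i$; it is denoted by $x^\delta_{n_i,\alpha_i}$ in [1]. The balancing principle selects

$$k:=\max\big\{i\in\{1,\dots,N\}:\ \|z_i-z_j\|\le4\widetilde Cs_j\ \text{ for } j=1,\dots,i\big\}. \tag{17}$$

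The index $i=1$ always passes this test, so $k$ is well defined. Part (b) of the next theorem, with $\|v\|\le1$, is [1, Theorem 10].

**Theorem 9.** *Let Assumption 2 hold, with $\|x_0-\hat x\|\le\rho$, $\gamma_\rho<(1-q)r$ and $0<\delta\le\delta_0$.*

(a) *Without any source condition,*

$$\|z_k-\hat x\|\le6\widetilde C\min_{1\le i\le N}\max\{s_i,b_i\}. \tag{18}$$

(b) *Suppose also that Assumption 6 holds with $\alpha_N\le a$, and that $l:=\max\{i\in\{0,\dots,N\}:\varphi(\alpha_i)\le s_i\}$ exists and is less than $N$. Then*

$$\|z_k-\hat x\|\le6\widetilde C\mu\max\{1,\|v\|\}\,\psi^{-1}(\delta). \tag{19}$$

*If $\|v\|\le1$, then also $l\le k$.*

*Proof.* Condition (8) holds for every $\alpha_i$, so $\|z_i-\hat x\|\le\widetilde C(s_i+b_i)$ by (15). The $s_i$ decrease, and the $b_i$ are nondecreasing by (12). If $k<N$, then $k+1$ fails the test in (17), so for some $j\le k$,

$$4\widetilde Cs_j<\|z_{k+1}-z_j\|\le\|z_{k+1}-\hat x\|+\|z_j-\hat x\|\le2\widetilde C(s_j+b_{k+1}).$$

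Since $s_k\le s_j$, this shows that

$$s_k<b_{k+1}\qquad\text{if }k<N. \tag{20}$$

(a) For $1\le i\le k$, (17) gives

$$\|z_k-\hat x\|\le\|z_k-z_i\|+\|z_i-\hat x\|\le\widetilde C(5s_i+b_i).$$

For $k<i\le N$, (20) gives $\|z_k-\hat x\|\le\widetilde C(s_k+b_k)\le2\widetilde Cb_i$. Together these prove (18).

(b) By the definition of $l$, we have $\sqrt{\alpha_l}\,\varphi(\alpha_l)\le\delta<\sqrt{\alpha_{l+1}}\,\varphi(\alpha_{l+1})$. Hence $\alpha_\delta$ is defined, and $\alpha_\delta<\alpha_{l+1}=\mu\alpha_l\le\mu\alpha_\delta$. By (12), (13) and (16),

$$s_{l+1}\le\psi^{-1}(\delta),\qquad b_{l+1}\le\mu\,b(\alpha_\delta)\le\mu\|v\|\,\psi^{-1}(\delta).$$

Taking $i=l+1$ in (18) proves (19). Finally, if $\|v\|\le1$ and $k<l$, then (20) and (13) give $s_l\le s_k<b_{k+1}\le b_l\le\varphi(\alpha_l)\le s_l$, a contradiction. $\square$

*Remark 10.* The usual balancing argument compares $z_k$ with $z_l$. When $l=0$, the rule (17), taken from [1], does not provide that comparison. Using the index $l+1$ avoids a separate case.

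## 4. Implementation of the Method

The proof of Theorem 9 uses only two properties of $k$: it passes the test, and either $k=N$ or $k+1$ fails the test. The proof is also unchanged if the indices in (17) start from $0$. The theorem therefore holds as well for the following procedure, which is the algorithm of [1, Section 4.1] terminated at the end of the grid.

### 4.1. Algorithm

1. Compute $z_0$ and set $i=1$.
2. Compute $z_i$ by $2n_i$ steps of (4) with $\alpha=\alpha_i$.
3. If $\|z_i-z_j\|>4\widetilde Cs_j$ for some $0\le j<i$, return $z_k$ with $k=i-1$.
4. If $i=N$, return $z_k$ with $k=N$. Otherwise increase $i$ by one and go to step 2.

## 5. An Example

We show that both conclusions of [1, Theorem 10], namely $l\le k$ and $\|z_k-\hat x\|\le6\widetilde C\mu\,\psi^{-1}(\delta)$, can fail if $\|v\|$ is unrestricted.

Let $X=Y=\ell^2$ with orthonormal basis $(e_j)_{j\ge1}$, and let $F$ be the compact linear operator given by $Fe_j=e_j/j$. Take $x_0=0$, $\hat x=e_1/10$, $y^\delta=y$, and

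$$k_0=1,\quad \rho=\tfrac1{10},\quad r=\tfrac12,\quad \delta_0=10^{-2},\quad \delta=10^{-4},\quad \alpha_0=\tfrac18,\quad \mu=2,\quad N=3.$$

Assumption 2 holds with $\Phi=0$. Also $\gamma_\rho<0.14<(1-q)r$ and $\widetilde C<3$.

Assumption 6 holds with $a=1$, $\varphi(\lambda)=c\lambda$ and $v=-\hat x/c$, where $c=2^{3/2}\delta$. Then $\alpha_\delta=\alpha_2=\tfrac12$, so $l=2<N$ and $\psi^{-1}(\delta)=\sqrt2\,\delta$.

The map $G$ is constant and every $n_i\ge1$, so $z_i=\hat x/(1+\alpha_i)$. For $i=2,3$ we get

$$\|z_i-z_1\|\ge\tfrac1{75}>24\delta>4\widetilde Cs_1.$$

Thus $k=1<l$, and

$$\|z_k-\hat x\|=0.02>0.006>6\widetilde C\mu\,\psi^{-1}(\delta).$$

## 6. Conclusion

Under the range condition (7) and the smallness conditions (8), the convergence, the rate and the error of the method (4) all follow from the single inequality (5). A short balancing argument then gives the adaptive bound of [1] with its original constant, under the source condition with $\|v\|\le1$ and the same condition on the grid. For a source element of larger norm, the bound holds with the additional factor $\|v\|$.
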